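# The Minimax Rate of Grassmannian Averaging

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how quickly a collection of $K$-dimensional subspaces can be averaged using products with their mean projector. Ancelin et al. (2024) found the best fixed polynomial filter when the spectrum of this matrix lies in two bands $[0,\alpha]$ and $[\beta,1]$. Its error decays geometrically. We show that, for the same data and the same block size, the optimal error after $t$ products is
$$\Big(\frac{1-\beta}{2\beta t}\Big)^{t}e^{o(t)}$$
for every $K$ and $\alpha$. Randomized block Lanczos attains this rate without tuning, with an explicit bound independent of the ambient dimension and the number of subspaces. The matching lower bound, including the constant $2$, holds for all adaptive randomized algorithms. Accuracy $\varepsilon$ therefore costs $(1+o(1))\log(1/\varepsilon)/\log\log(1/\varepsilon)$ products.

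## 1 Introduction

Subspaces serve as data points in vision, signal processing and learning, and tasks such as clustering require their average. The induced arithmetic mean (IAM) of Sarlette & Sepulchre (2009) is a convenient choice because it is the leading eigenspace of the mean projector. Multiplying that projector by an $N\times K$ matrix takes one pass over the data, or one averaging step in a network. The number of products is thus a natural measure of cost.

The main theorem of Ancelin et al. (2024) identifies a modified Chebyshev polynomial as the best filter for separating two spectral bands. Their algorithm, RGrAv, consequently uses on the order of $\log(1/\varepsilon)$ products. That theorem compares only scalar polynomials chosen before the data are seen. It also leaves unused the fact that a mean of rank-$K$ projectors has trace $K$.

We solve the minimax problem over all algorithms that access the data through products, with this trace identity taken into account. The answer is superexponentially smaller than the Chebyshev value, and we find its exact exponential constant. The main difficulty is the lower bound. Its instances have rank only slightly larger than the number of queries, so the algorithm sees almost the entire matrix. We control such algorithms with an integral-geometric supermartingale on the Jacobi ensemble.

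## 2 Related Work

Decentralized PCA methods also compute the IAM. DeEPCA (Ye & Zhang, 2021) has the rate of the power method, and Aguié et al. (2026) obtain the Chebyshev rate with inexact products. These guarantees are geometric.

Superlinear convergence of single-vector Krylov methods is classical, including bounds of the form $(C/t)^t$ under a trace condition (Winther, 1980; Nevanlinna, 1993). We borrow the use of the AM–GM inequality from that literature. There $C$ scales with the total trace, which here is proportional to $K$.

Block Lanczos is due to Golub & Underwood (1977), among others, and Musco & Musco (2015) analyze its randomized form. Yuan et al. (2018) show superlinear convergence with constants depending on the spectrum and the start. Chen et al. (2025), Shao (2025) and the preprint arXiv:2612.20030 study the deflation of more eigenvalues than the block size, in terms of gaps among those eigenvalues. Our bound involves no gaps inside either band. Its leave-one-out step adapts a standard device for least singular values (Rudelson & Vershynin, 2008).

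Simchowitz et al. (2018) prove lower bounds for adaptive eigenspace algorithms in high dimension. The reduction to block Krylov methods of Chewi et al. (2024), used for linear systems by Dereziński et al. (2026), requires the dimension to exceed the square of the number of queries. Closest to our setting is Braverman et al. (2020), who handle a linear number of queries by observing that the unseen part of a Wishart matrix is again Wishart. Our Lemma 5 is the analogue for the Jacobi ensemble. We choose that ensemble because its Lanczos coefficients are nearly constant (Killip & Nenciu, 2004). We know of no earlier determination of the minimax rate for this problem, even for $K=1$.

## 3 Background

### 3.1 Averaging Subspaces

Let $U_1,\dots,U_M\in\mathbb R^{N\times K}$ have orthonormal columns, and put $\bar P=\frac1M\sum_mU_mU_m^T$. Fix $0<\alpha<\beta<1$ and $\gamma=\beta-\alpha$. The collection is *dual-banded* if the $K$ largest eigenvalues of $\bar P$ lie in $[\beta,1]$ and the others lie in $[0,\alpha]$. Its IAM is the span of the $K$ leading orthonormal eigenvectors $V$.

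We measure error by the chordal distance $d(U,V)=2^{-1/2}\|UU^T-VV^T\|_F$. The variance per dimension is
$$v:=\frac1{KM}\sum_m d^2(U_m,V)=1-\frac1K\operatorname{tr}V^T\bar PV\le1-\beta .$$
Since $\operatorname{tr}\bar P=K$, the stop-band eigenvalues sum to $Kv$.

### 3.2 Averaging from Products

A *product* is an exact evaluation of $X\mapsto\bar PX$ with $X\in\mathbb R^{N\times K}$. An algorithm knows $N,M,K,\alpha,\beta$. Its queries and output are arbitrary measurable functions of earlier responses and a random seed.

For fixed $K,\alpha,\beta$, let $e_t$ be the infimum of all $\varepsilon$ such that some algorithm using $t$ products has error at most $\varepsilon$, with probability at least $2/3$, on every dual-banded collection of any size and dimension.

### 3.3 The Chebyshev Filter

Theorem 1 of Ancelin et al. (2024) minimizes $\max_{[0,\alpha]}|f|/\min_{[\beta,1]}|f|$ over polynomials of degree $t$ with $f(0)=0$ and $f(1)=1$. With $c_t=\cos\frac{\pi}{2t}$ and $T_t$ the Chebyshev polynomial, their minimizer has the value
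$$\frac1{T_t\big((1+c_t)\beta/\alpha-c_t\big)}\ \ge\ \Big(\frac{\alpha}{4\beta}\Big)^t. \tag{1}$$

## 4 Methods

### 4.1 Motivation

A fixed filter must be small on the whole stop-band. An adaptive method only has to suppress the eigenvalues that are present. To resist $t$ products, the data should have about $Kt$ stop-band eigenvalues. If these are spread like Chebyshev nodes on $[0,a]$, their sum is about $Kta/2$, which forces $a\le2(1-\beta)/t$. Substituting this value for $\alpha$ on the right of (1) suggests the rate
$$\rho_t:=\Big(\frac{1-\beta}{2\beta t}\Big)^t .$$

**Theorem 1.** *Let $K\ge1$ and $0<\alpha<\beta<1$.*

*(a) For every dual-banded collection, $t\ge1$ and $\delta\in(0,1)$, Algorithm 1 with $t+4$ products returns $\hat U$ satisfying, with probability at least $1-\delta$,*
$$d(\hat U,V)\le\frac{421\,K^{9/2}}{\beta^2\gamma^{3/2}\delta^{7/2}}\Big(\frac{e\beta}{\gamma}\Big)^{v/\beta}\Big(\frac{v}{2\beta t}\Big)^t .$$

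*(b) Let $0<\eta\le1/4$, $t\ge t_0(K,\alpha,\beta,\eta)$ and $N\ge2Kt$. For every randomized algorithm making $Kt$ adaptive matrix–vector queries to $\bar P$, there is a dual-banded collection with $M<2N$ on which*
$$d(\hat U,V)\ge e^{-9\eta t}\rho_t$$
*with probability at least $1-e^{-t}$.*

*In particular,*
$$\lim_{t\to\infty}t\,e_t^{1/t}=\frac{1-\beta}{2\beta}.$$

The proof is in Appendix A.4.

The ratio of $e_t$ to the value (1) is $t^{-(1+o(1))t}$. Part (b) permits the $Kt$ vectors to be chosen one at a time, so grouping them into blocks loses nothing in the exponential rate.

The dependence on the gap also improves. Fix $\beta$ and put $L=\log(K/(\gamma\delta\varepsilon))$. By (a), $O(L/\log L)$ products suffice as $L\to\infty$. Bringing (1) below $\varepsilon$ takes on the order of $\gamma^{-1/2}\log(1/\varepsilon)$ products when $\gamma$ and $\varepsilon$ are small.

### 4.2 The Algorithm

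**Algorithm 1** (block Lanczos with $T$ products).

1. Draw a standard Gaussian $\Omega\in\mathbb R^{N\times K}$, and let $Q_0$ be an orthonormal basis of its range.
2. For $i=1,\dots,T$, compute $\bar PQ_{i-1}$. Project its columns off $Q_0,\dots,Q_{i-1}$, and let $Q_i$ be an orthonormal basis of the resulting span.
3. With $Q=[Q_0,\dots,Q_{T-1}]$, return $Q$ times the $K$ leading eigenvectors of $Q^T\bar PQ$.

Agents sharing a seed need to communicate only to form the products, so their messages have the same size as in RGrAv. Storage grows to $O(NKT)$. Our results assume exact arithmetic and exact averaging, and we make no claim about inexact consensus.

## A Auxiliary Theorems

We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|_*$ for the nuclear norm, and $\Pi_S$ for the orthogonal projector onto $S$. Sections A.2 and A.3 have separate notation.

### A.1 Mean Projectors

**Lemma 1.** *Every symmetric $N\times N$ matrix $P$ with $0\preceq P\preceq I$ and trace $K$ is the mean of $M=2^{\lceil\log_2N\rceil}$ orthogonal projectors of rank $K$.*

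*Proof.* Assume $P$ is diagonal. Its diagonal is majorized by the vector with $K$ ones and $N-K$ zeros. By the Schur–Horn theorem (Horn, 1954), some rank-$K$ projector $\Pi$ has this diagonal. Let $D_m$ be the diagonal matrix formed from the first $N$ entries of row $m$ of a Hadamard matrix of order $M$. Orthogonality of the Hadamard columns gives $\frac1M\sum_mD_m\Pi D_m=P$. ∎

**Lemma 2.** *If $\bar P$ is dual-banded and $U$ has $K$ orthonormal columns, then*
$$\gamma\,d^2(U,V)\le\operatorname{tr}V^T\bar PV-\operatorname{tr}U^T\bar PU\le d^2(U,V).$$

*Proof.* Let $\pi_i\in[0,1]$ be the diagonal entries of $UU^T$ in an ordered eigenbasis. Then $d^2=\sum_{i\le K}(1-\pi_i)=\sum_{i>K}\pi_i$. The middle expression equals $\sum_{i\le K}\lambda_i(1-\pi_i)-\sum_{i>K}\lambda_i\pi_i$. ∎

### A.2 Filters with Vector Coefficients

Let $D=\operatorname{diag}(\lambda_1,\dots,\lambda_n)$ with $0<\lambda_j\le\alpha$ and $\operatorname{tr}D=Kv$. Let $B$ have rows $\lambda_j\omega_j^T$, where the $\omega_j\in\mathbb R^K$ are independent standard Gaussian vectors.

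Write $\mathcal P_t$ for the $\mathbb R^K$-valued polynomials of degree at most $t$. For $p(\lambda)=\sum_ip_i\lambda^i$, set
$$\mathcal Ep=\sum_iD^iBp_i,\qquad\text{so that}\qquad(\mathcal Ep)_j=\lambda_j\omega_j^Tp(\lambda_j).$$
Put $\mathcal L_t=\mathcal E\mathcal P_t$ and $\Gamma_0=(e\beta/\gamma)^{v/\beta}$.

**Lemma 3.** *For every $B$, $t\ge1$ and $x\ge\beta$, there is $p\in\mathcal P_t$ with $|p(x)|=1$ and*
$$|\mathcal Ep|\le\epsilon:=\frac{\|B\|_F}{\sqrt K}\,\Gamma_0\Big(\frac v{2\beta t}\Big)^t .$$

*Proof.* Suppose first that $\mathcal Ep=0$ for a nonzero $p\in\mathcal P_t$. Divide $p$ by the largest power of $\lambda-x$ dividing all its components, and normalize. Since $x\ne\lambda_j$, we still have $\mathcal Ep=0$.

Otherwise each $\mathcal L_i\ominus\mathcal L_{i-1}$, $0\le i\le t$, has an orthonormal basis $Q_i$ of $K$ columns. We have $Q_i^TDQ_l=0$ for $|i-l|>1$. By successive polar decompositions, choose the bases so that $C_i:=Q_i^TDQ_{i-1}\succeq0$. For $Z=\sum_i(-1)^iQ_i$,
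$$0\le\operatorname{tr}Z^TDZ\le Kv-2\sum_{i=1}^t\operatorname{tr}C_i .$$
AM–GM applied to the $Kt$ eigenvalues of the $C_i$ gives $\prod_i\det C_i\le(v/2t)^{Kt}$.

Let $\Phi$ be the monic $K\times K$ polynomial of degree $t$ for which the columns of $\mathcal E\Phi$ are orthogonal to $\mathcal L_{t-1}$. Then
$$\mathcal E\Phi=Q_tC_t\cdots C_1Q_0^TB,\qquad|\det Q_0^TB|\le(\|B\|_F/\sqrt K)^K .$$

In the basis $[B,\dots,D^{t-1}B]$, the compression of $D$ to $\mathcal L_{t-1}$ is the block companion matrix of $\Phi$. Hence $\det\Phi(x)=\prod_{i=1}^{Kt}(x-\theta_i)$, where $\theta_i\in[0,\alpha]$ and $\sum\theta_i\le Kv$.

For $0\le y\le\alpha/\beta$ and $l=-\log(1-y)$, the inequality $(1-y)l\le y$ gives $l\le y(1+\log(\beta/\gamma))$. Therefore $\det\Phi(x)\ge\beta^{Kt}\Gamma_0^{-K}$.

The singular values of $(\mathcal E\Phi)\Phi(x)^{-1}$ thus have geometric mean at most $\epsilon$. Take $p(\lambda)=\Phi(\lambda)\Phi(x)^{-1}u$, with $u$ a unit right singular vector for the smallest one. ∎

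The next lemma uses randomness to pass from one direction to all directions.

**Lemma 4.** *There is a function $\Theta\ge0$ of the $\omega_j$, with $\mathbb E\sqrt\Theta\le3K^{5/4}$, such that almost surely the following holds. For every $x\ge\beta$ there is a linear map $w\mapsto p_w$ from $\mathbb R^K$ to $\mathcal P_{t+2}$ with*
$$p_w(x)=w,\qquad|\mathcal Ep_w|\le\frac{\Theta\epsilon}{\beta\gamma}|w| .$$

*Proof.* Let $\mathcal E_{-j}$ be $\mathcal E$ with coordinate $j$ deleted. Minimize $|\mathcal E_{-j}p|$ over $p\in\mathcal P_t$ with $|p(\lambda_j)|=1$. The minimum $m_j$ is attained, because the least squared norm with $p(\lambda_j)$ prescribed is a quadratic form in that value.

Choose a minimizer $p^{(j)}$ as a function of the rows other than $j$. Then $g_j:=\omega_j^Tp^{(j)}(\lambda_j)$ is standard normal. The vector $\mathcal Ep^{(j)}/(\lambda_jg_j)$ is within $m_j/(\lambda_j|g_j|)$ of the coordinate vector $\mathbf e_j$. Also $m_j|p(\lambda_j)|\le|\mathcal Ep|$ for all $p\in\mathcal P_t$. Hence
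$$\lambda_j|p(\lambda_j)|\operatorname{dist}(\mathbf e_j,\mathcal L_t)\le|\mathcal Ep|/|g_j|\qquad(p\in\mathcal P_t).\tag{2}$$

Set $\Theta=\sum_j\lambda_j^2|\omega_j|/|g_j|$. The part of $\omega_j$ orthogonal to $p^{(j)}(\lambda_j)$ is independent of $g_j$, and $\mathbb E|g_j|^{-1/2}\le2$. Subadditivity of the square root gives
$$\mathbb E\sqrt\Theta\le\sum_j\lambda_j(1+2K^{1/4})\le3K^{5/4}.$$

Take $p$ from Lemma 3 and put $\varphi(\lambda)=p(x)^Tp(\lambda)$. Then $\varphi(x)=1$ and $|\varphi(\lambda)|\le|p(\lambda)|$. Define $y\in\mathbb R^n$ by
$$y_j=\frac{\lambda_j^3\varphi(\lambda_j)\,\omega_j^Tw}{x^2(x-\lambda_j)} .$$
By (2) and the triangle inequality, $\operatorname{dist}(y,\mathcal L_t)\le\Theta\epsilon|w|/(x^2\gamma)$. Choose $q_w\in\mathcal P_t$, linearly in $w$, with $\mathcal Eq_w=\Pi_{\mathcal L_t}y$. The polynomial
$$p_w(\lambda)=(\lambda/x)^2\varphi(\lambda)w-(x-\lambda)q_w(\lambda)$$
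has $p_w(x)=w$ and $\mathcal Ep_w=(xI-D)(y-\mathcal Eq_w)$. Since $\|xI-D\|\le x$, the bound follows. ∎

### A.3 Adaptive Queries to the Jacobi Ensemble

Fix $K$ and $0<\eta\le1/4$, and put $s=\lceil\eta^2n\rceil$. Let $J$ be a real symmetric $n\times n$ matrix with density proportional to
$$\det(J)^s\det(I-J)^s\quad\text{on }0\prec J\prec I.\tag{3}$$

A *strategy* deterministically chooses orthonormal vectors $q_1,q_2,\dots$, where $q_j$ depends on $Jq_1,\dots,Jq_{j-1}$. With $S=\operatorname{span}(q_1,\dots,q_j)$ and $F=F_j=S^\perp$, define
$$J_j^-=J_{FS}J_{SS}^{-1}J_{SF},\qquad J_j^+=I-J_{FS}(I-J_{SS})^{-1}J_{SF},\qquad\Sigma_j=J_j^+-J_j^- .$$
These operators on $F_j$ are determined by the first $j$ responses. We have $\Sigma_0=I$ and $0\prec\Sigma_j\preceq I$. Moreover, $\Sigma_j$ is the sum of the Schur complements of $J$ and $I-J$ on $F_j$. Thus
$$cI\preceq J\preceq(1-c)I\quad\Longrightarrow\quad\Sigma_j\succeq2cI\ \text{ for all }j.\tag{4}$$

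**Lemma 5.** *Put $d_j=n-j$, $p_j=2s+(d_j+1)/2$ and $\sigma_j=q_j^T\Sigma_{j-1}q_j$. Let $\Xi_j$ be the compression of $\Sigma_{j-1}^{-1}$ to $F_j$.*

*Given the earlier responses, the $j$th response is equivalent to a pair of independent variables $u_j\in(0,1)$ and $Y_j\in F_j$. Their densities are proportional to $(u(1-u))^{s+d_j/2}$ and $(1-|Y|^2)_+^{p_j}$. The entry $q_j^TJq_j$ is determined by $u_j$, and*
$$\Pi_{F_j}Jq_j=y_j^0+\ell_j\Xi_j^{-1/2}Y_j,\qquad\Sigma_j=\Xi_j^{-1/2}(I-Y_jY_j^T)\Xi_j^{-1/2},$$
*where $\ell_j^2=\sigma_ju_j(1-u_j)$ and $y_j^0$ is determined by the past and $u_j$.*

*Proof.* Lebesgue measure on symmetric matrices is invariant under orthogonal conjugation. By induction and the Schur determinant formula, the compression $X$ of $J$ to $F_{j-1}$ has conditional density proportional to
$$\det(X-J_{j-1}^-)^s\det(J_{j-1}^+-X)^s\quad\text{on }J_{j-1}^-\prec X\prec J_{j-1}^+ .$$

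In the splitting $\mathbb Rq_j\oplus F_j$, write $\Sigma_{j-1}=LL^T$, where $L$ is block lower triangular with diagonal blocks $\sqrt{\sigma_j}$ and $\Xi_j^{-1/2}$. Then $X=J_{j-1}^-+L\tilde JL^T$, where $\tilde J$ has density (3) in dimension $d_j+1$, with the same $s$.

Write the first column of $\tilde J$ as $(u,\sqrt{u(1-u)}\,Y)$. This gives the formula for the response. The remaining block of $\tilde J$ ranges between $(1-u)YY^T$ and $I-uYY^T$, which gives the formula for $\Sigma_j$.

Integrating that block out leaves a constant times $(u(1-u))^s\det(I-YY^T)^{p_j}$. The substitution defining $Y$ contributes the Jacobian $(u(1-u))^{d_j/2}$. ∎

A *frame* is a matrix with $k$ orthonormal columns. We write $\operatorname{Av}_{\mathcal T}$ for the uniform average over frames $W$ in a subspace $\mathcal T$. The next lemma rests on the linear Blaschke–Petkantschin identity.

**Lemma 6.** *Let $y$ have density $g$ on a Euclidean space $F$, and let $\mathcal T\subseteq F$ have dimension $D>k$. Put*
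$$f(W,y)=\frac{g(y)}{\int_{\mathbb R^k}g(y+W\zeta)\,d\zeta},\qquad\kappa_D=\frac{\Gamma(D/2)}{\pi^{k/2}\Gamma((D-k)/2)} .$$
*For every measurable $\psi\ge0$,*
$$\mathbb E\Big[\frac{\kappa_D}{|\Pi_{\mathcal T}y|^k}\operatorname{Av}_{\mathcal T\cap y^\perp}\frac{\psi(W)}{f(W,y)}\Big]\le\operatorname{Av}_{\mathcal T}\psi .$$

*Proof.* For $\Psi\ge0$ we have
$$\int_F\frac{\kappa_D}{|\Pi_{\mathcal T}y|^k}\operatorname{Av}_{\mathcal T\cap y^\perp}\Psi(W,y)\,dy=\operatorname{Av}_{\mathcal T}\int_{F\cap W^\perp}\Psi(W,y)\,dy .$$
To see this, use polar coordinates for $\Pi_{\mathcal T}y$. On both sides, its direction together with $W$ forms a uniform orthonormal $(k+1)$-tuple, and its length has measure $r^{D-k-1}dr$. The constant $\kappa_D$ is the ratio of the two sphere areas.

Take $\Psi(W,y)=\psi(W)\int g(y+W\zeta)\,d\zeta$. The right side is $\operatorname{Av}_{\mathcal T}\psi$. The left side, restricted to $\{g>0\}$, is the stated expectation. ∎

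Fix $E\in\mathbb R^{n\times K}$ with orthonormal columns and a number $z>1$. Let $H_j$ be the Schur complement of $zI-J$ on $F_j$, so that $(z-1)I\preceq H_j\preceq zI$. Define the residual and its volume by
$$R_j=H_j\Pi_{F_j}(zI-J)^{-1}E,\qquad\operatorname{vol}R_j=\det(R_j^TR_j)^{1/2}.$$
Gaussian elimination gives $R_0=E$ and
$$R_j=\Big(I-\frac{H_{j-1}q_jq_j^T}{h_j}\Big)R_{j-1},\qquad h_j=q_j^TH_{j-1}q_j .\tag{5}$$
The vector $H_{j-1}q_j+\Pi_{F_{j-1}}Jq_j$ is known before step $j$. In particular, $R_j$ is determined by the first $j$ responses.

**Lemma 7.** *Let $c>0$, $n\ge n_0(K,\eta,c)$, $m\le(1-\eta)n$ and $z\ge n^{3/4}$. For every strategy,*
$$\Pr\Big(\Sigma_j\succeq2cI\text{ for all }j\le m,\ \ \operatorname{vol}R_m<(4z)^{-m}e^{-5\eta n}\Big)\le e^{-\eta n^{3/2}} .$$

*Proof.* Use frames with $k=2\lceil\sqrt n\rceil$ columns. For large $n$ we have $k\le s$.

**Step 1: the effect of one query.** Let $\mathcal N_{j-1}$ be the range of $R_{j-1}$. Let $r$ be a unit vector in it closest to $q_j$, and let $\theta_j\in[0,\pi/2]$ be their angle. The space $\mathcal N_j^-=\mathcal N_{j-1}\ominus r$ is orthogonal to $q_j$. Set
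$$\mathcal T_j=F_j\ominus\mathcal N_j^-,\qquad D_j=\dim\mathcal T_j=n-j-K+1 .$$
The map in (5) fixes $\mathcal N_j^-$ and sends $r$ to
$$r'=\Pi_{F_j}r-\frac{\cos\theta_j}{h_j}\Pi_{F_j}H_{j-1}q_j .$$
It therefore multiplies the volume by $|\Pi_{\mathcal T_j}r'|$.

Call step $j$ *aligned* if $\theta_j\le n^{-1/2}$, and *stray* otherwise. Put $y_j=h_jr'/\cos\theta_j$ at an aligned step, and $y_j=\Pi_{F_j}Jq_j$ at a stray step. In both cases, given the past and $u_j$, the vector $y_j$ is a translate of $\ell_j\Xi_j^{-1/2}Y_j$. Thus $b_j:=|\Pi_{\mathcal T_j}y_j|>0$ almost surely.

An aligned step multiplies the volume by at least $\cos(n^{-1/2})\,b_j/z$. At a stray step we have $b_j\le1$, and $\Pi_{F_j}r\in\mathcal T_j$ has norm $\sin\theta_j$. The factor is then at least
$$\sin\theta_j-\frac1{z-1}\ge\frac{n^{1/4}}2\cdot\frac{b_j}z .$$
So all $R_j$ have rank $K$ almost surely. If $\nu$ steps are stray, then
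$$\operatorname{vol}R_m\ge\tfrac12\,(n^{1/4}/2)^{\nu}\,z^{-m}\prod_{j=1}^mb_j .\tag{6}$$

**Step 2: a supermartingale.** Put $\mathcal T_j^\circ=\mathcal T_j\cap y_j^\perp$. For $j<m$, both $\mathcal T_j^\circ$ and $\mathcal T_{j+1}$ have codimension $K$ in $F_j$ and are determined by the first $j$ responses. Choose an orthogonal map $O_j$ of $F_j$ taking the first onto the second, as follows.

If steps $j$ and $j+1$ are aligned, the two orthogonal complements are $\mathcal N_j$ and $\mathcal N_{j+1}^-\oplus\mathbb Rq_{j+1}$. Use the plane rotation through $\theta_{j+1}$, for which $\|O_j-I\|_*\le2n^{-1/2}$. Otherwise use a map acting only on the sum of the two complements, for which $\|O_j-I\|_*\le4K$. Then
$$\sum_{j<m}\|O_j-I\|_*\le2\sqrt n+8K\nu .\tag{7}$$

Let $f_j(W)=f(W,y_j)$ be the function in Lemma 6 for the law of $y_j$ given the past and $u_j$. Define weights $\psi_j$ on frames in $\mathcal T_j$ by $\psi_1=1$ and
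$$\psi_{j+1}(O_jW)=\psi_j(W)/f_j(W)\qquad(W\text{ in }\mathcal T_j^\circ).$$
Both $\psi_j$ and $\mathcal T_j$ are known before step $j$. By Lemma 6,
$$Z_0=1,\qquad Z_j=\Big(\prod_{i\le j}\kappa_{D_i}b_i^{-k}\Big)\operatorname{Av}_{\mathcal T_j^\circ}\frac{\psi_j}{f_j}$$
is a nonnegative supermartingale. Hence $Z_m\le e^{k\eta n}$ except with probability $e^{-k\eta n}$.

Now hold $J$ fixed. Draw $W_m$ uniformly in $\mathcal T_m^\circ$ and set $W_j=O_j^{-1}W_{j+1}$. Each $W_j$ is uniform in some subspace of $\mathcal T_j^\circ$ of dimension $n-m-K\ge\eta n/2$. When $Z_m\le e^{k\eta n}$, Jensen's inequality gives
$$k\sum_j\log b_j\ge\sum_j\log\kappa_{D_j}-\mathbb E_W\sum_j\log f_j(W_j)-k\eta n .\tag{8}$$

**Step 3: the weights telescope.** Put
$$G_j=W_j^T\Sigma_{j-1}^{-1}W_j=W_j^T\Xi_jW_j,\qquad G_j'=W_j^T\Sigma_j^{-1}W_j .$$
Let $Y_j^\perp$ be the part of $Y_j$ orthogonal to the range of $\Xi_j^{1/2}W_j$. Integrating the density of Lemma 5 along that range gives
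$$f_j(W_j)=a_j\,\ell_j^{-k}\det(G_j)^{1/2}\frac{(1-|Y_j|^2)^{p_j}}{(1-|Y_j^\perp|^2)^{p_j+k/2}},\qquad a_j=\frac{\Gamma(p_j+1+k/2)}{\pi^{k/2}\Gamma(p_j+1)} .$$
Inverting the formula for $\Sigma_j$ and applying the matrix determinant lemma gives
$$\frac{\det G_j'}{\det G_j}=\frac{1-|Y_j^\perp|^2}{1-|Y_j|^2}.$$
Consequently
$$f_j(W_j)=a_j\big(\ell_j^2(1-|Y_j|^2)\big)^{-k/2}\,\frac{\det(G_j)^{p_j+(k+1)/2}}{\det(G_j')^{p_j+k/2}} .\tag{9}$$

We have $G_1=I$, $G_m'\succeq I$ and $p_{j+1}=p_j-\frac12$. The logarithm of the product of the last factors in (9) is therefore at most
$$\sum_{j<m}(p_j+k/2)\log\frac{\det G_{j+1}}{\det G_j'} .\tag{10}$$

Here $G_{j+1}-G_j'=W_j^T\Delta_jW_j$, where $\Delta_j=O_j^T\Sigma_j^{-1}O_j-\Sigma_j^{-1}$. When $\Sigma_j\succeq2cI$, we have $\|\Delta_j\|_*\le\|O_j-I\|_*/c$. Concavity of $\log\det$ and $G_j'\succeq I$ yield
$$\mathbb E_W\log\frac{\det G_{j+1}}{\det G_j'}\le\mathbb E_W\operatorname{tr}\big(W_j^T(\Delta_j^2)^{1/2}W_j\big)\le\frac{2k}{\eta n}\|\Delta_j\|_* .$$
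Since $p_j+k/2\le n$, (7) bounds the expectation of (10) by $Ck(\sqrt n+\nu)$, with $C=16K/(\eta c)$.

**Step 4: the scalar factors.** By Lemma 5, $\det\Sigma_j=\det\Sigma_{j-1}\,(1-|Y_j|^2)/\sigma_j$. Since $\det\Sigma_m\le1$, we get $\prod_j\sigma_j\ge\prod_j(1-|Y_j|^2)$. Hence
$$\prod_j\ell_j\sqrt{1-|Y_j|^2}\ge4^{-m}\prod_j\chi_j,\qquad\chi_j:=\sqrt{4u_j(1-u_j)}\cdot2(1-|Y_j|^2).$$

Given the past, $4u_j(1-u_j)$ and $1-|Y_j|^2$ are independent, with laws $\mathrm{Beta}(s+d_j/2+1,\frac12)$ and $\mathrm{Beta}(p_j+1,d_j/2)$. For an integer $l<x$, the moment of order $-l$ of $\mathrm{Beta}(x,x')$ is $\prod_{i=1}^l\big(1+\frac{x'}{x-i}\big)$. Using $k\le s$ and $d_j\ge\eta n$, we obtain
$$\mathbb E[\chi_j^{-k}\mid\text{past}]\le(1+1/d_j)^{k/2},\qquad\mathbb E\prod_j\chi_j^{-k}\le e^{k/(2\eta)} .$$
So $\prod_j\chi_j\ge e^{-\eta n}$ except with probability $e^{-k\eta n+k/(2\eta)}$.

Finally, since $k$ is even, for large $n$ and all $j\le m$,
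$$(\kappa_{D_j}/a_j)^{2/k}\ge\frac{D_j-k}{2p_j+k}\ge\frac{1-o(1)}{1+4\eta}\ge e^{-4\eta}.$$

Insert these estimates into (8). Outside the two exceptional events, and when all $\Sigma_j\succeq2cI$,
$$\prod_jb_j\ge4^{-m}\exp\big(-4\eta n-C(\sqrt n+\nu)\big).$$
For large $n$, the factor $(n^{1/4}/2)^\nu$ in (6) absorbs $e^{-C\nu}$, and $\frac12e^{-C\sqrt n}\ge e^{-\eta n}$. The two exceptional probabilities sum to at most $e^{-\eta n^{3/2}}$. ∎

A mean projector has trace exactly $K$, so we also need a version with fixed trace.

**Lemma 8.** *There is $c=c(\eta)>0$ such that, for large $n$, there are $\tau\in[cn,n/2]$ and a probability law $\mathbb Q$ on*
$$\{J:\ cI\preceq J\preceq(1-c)I,\ \operatorname{tr}J=\tau\}$$
*with the following property. For every strategy, $m\le(1-\eta)n$ and $z\ge n^{3/4}$,*
$$\mathbb Q\big(\operatorname{vol}R_m<(4z)^{-m}e^{-5\eta n}\big)\le(n^2/c)\,e^{-\eta n^{3/2}} .$$

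*Proof.* The eigenvalues of (3) are distributed as those of $(X_1^TX_1+X_2^TX_2)^{-1}X_1^TX_1$, where $X_1,X_2$ are independent $r\times n$ standard Gaussian matrices and $r=n+1+2s$ (Muirhead, 1982, Section 3.3). The singular values of each $X_i$ lie within $\sqrt n+x$ of $\sqrt r$ with probability at least $1-2e^{-x^2/2}$ (Davidson & Szarek, 2001, Theorem II.13). Since $r\ge(1+2\eta^2)n$, there is $c(\eta)>0$ such that $\mathcal G=\{cI\preceq J\preceq(1-c)I\}$ has probability at least $1/2$ for large $n$.

Let $\mu_\tau$ be the normalized density (3) restricted to the hyperplane $\operatorname{tr}J=\tau$, integrated over all entries except $J_{nn}$. Thus $\int\mu_\tau\,d\tau$ is the law of $J$. The symmetry $J\mapsto I-J$ gives $\int_{cn}^{n/2}\mu_\tau(\mathcal G)\,d\tau\ge1/4$. Choose $\tau$ in this interval with $\mu_\tau(\mathcal G)\ge1/(2n)$. Let $\mathbb Q$ be $\mu_\tau$ restricted to $\mathcal G$ and normalized.

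Extend the strategy to $n-1$ queries. Let $\mathcal B$ be the event of Lemma 7 intersected with $\{\Sigma_{n-1}\ge2c\}$. It is determined by the responses. Given the responses, $\operatorname{tr}J$ is a constant plus $\Sigma_{n-1}$ times a $\mathrm{Beta}(s+1,s+1)$ variable. On $\mathcal B$, its conditional density is therefore everywhere at most $(2s+1)/(2c)$.

Orthogonal conjugation preserves Lebesgue measure on each hyperplane of fixed trace. Applying Fubini's theorem one query at a time shows, for every $\tau$, that $\mu_\tau(\mathcal B)$ is the expectation of $1_{\mathcal B}$ times this conditional density at $\tau$. Thus
$$\mu_\tau(\mathcal B)\le\frac{2s+1}{2c}\,e^{-\eta n^{3/2}}.$$
The claim follows from (4) and $2s+1\le n$. ∎

### A.4 Proof of Theorem 1

**Part (a).** If $v=0$, then $\bar P\Omega$ spans the IAM almost surely. Assume $v>0$ and work in an eigenbasis of $\bar P$, where $\Omega$ is still standard Gaussian.

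Let $\mu_1,\dots,\mu_K$ be the pass-band eigenvalues and $\xi_1^T,\dots,\xi_K^T$ the corresponding rows of $\Omega$. Apply Section A.2 to the positive stop-band eigenvalues and their rows.

For $p\in\mathcal P_{t+2}$, the vector $\sum_i\bar P^{i+1}\Omega p_i$ lies in the search space of Algorithm 1. Its pass-band coordinates are $\mu_l\xi_l^Tp(\mu_l)$. Its other coordinates are $\mathcal Ep$, followed by zeros on the kernel of $\bar P$.

For each $i\le K$, apply Lemma 4 with $x=\mu_i$. The $K-1$ linear equations
$$\xi_l^Tp_w(\mu_l)=0\qquad(l\ne i)$$
have a unit solution $w_i$ that can be chosen independently of $\xi_i$. Hence $\xi_i^Tw_i$ is standard normal. After rescaling, we obtain a search vector whose pass-band part is the $i$th coordinate vector and whose remaining part has norm at most $\Theta\epsilon/(\beta^2\gamma|\xi_i^Tw_i|)$.

Each of the following fails with probability at most $\delta/3$:
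$$\Theta\le\frac{81K^{5/2}}{\delta^2},\qquad\frac{\|B\|_F^2}K\le\frac{3K}\delta,\qquad\min_i|\xi_i^Tw_i|\ge\frac\delta{3K}.$$
The first two use Markov's inequality. The third uses $\Pr(|g|\le x)\le x$ for standard normal $g$.

When all three hold, the search space contains the range of a matrix $\binom IX$ with
$$\|X\|_F\le\frac{243\sqrt3\,K^{9/2}}{\beta^2\gamma\,\delta^{7/2}}\,\Gamma_0\Big(\frac v{2\beta t}\Big)^t .$$
The singular values of $X$ are the tangents of the principal angles between this range and $V$. Their chordal distance is therefore at most $\|X\|_F$. The output $\hat U$ maximizes $\operatorname{tr}U^T\bar PU$ in the search space, so Lemma 2 gives $d(\hat U,V)\le\|X\|_F/\sqrt\gamma$. Since $243\sqrt3<421$, part (a) follows.

**Part (b).** Implied constants may depend on $K,\alpha,\beta,\eta$, and $t$ is large. Put $m=K(t+1)$ and $n=\lceil m/(1-\eta)\rceil$. Then $K+n\le2Kt\le N$. We construct the instance on $\mathbb R^K\oplus\mathbb R^n$ and pad it with zeros.

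*The instance.* Draw $J$ from the law $\mathbb Q$ of Lemma 8, and set $a=K(1-\beta)/\tau$. Thus $2K(1-\beta)/n\le a=O(1/n)$. By the intermediate value theorem, some $z_*\in[\beta/a,\beta/a+1]$ satisfies
$$z_*-\tfrac1K\operatorname{tr}E^T(z_*I-J)^{-1}E=\beta/a .$$
Define
$$X_*=(z_*I-J)^{-1}E,\qquad A_*=a(z_*I-E^TX_*),\qquad P(A)=\begin{pmatrix}A&aE^T\\aE&aJ\end{pmatrix}.$$
Then $\operatorname{tr}A_*=K\beta$. The range of $\binom I{X_*}$ is an eigenspace of $P(A_*)$ with eigenvalue $az_*\in[\beta+a/z_*,\beta+a]$.

Put $\varpi=t^{-2t}$. Fix a $\varpi$-net, with $e^{O(t\log t)}$ points, of the set
$$\{A=A^T:\ \operatorname{tr}A=K\beta,\ \|A\|\le1\}\times[\beta/a,\beta/a+1].$$
Round $(A_*,z_*)$ to a net point $(A,z)$, and let $\bar P=P(A)$. This matrix is admissible:

- Its trace is $K\beta+a\tau=K$.
- It is positive semidefinite, since $A\succeq\frac\beta2I$ and $aJ-a^2EA^{-1}E^T\succeq(ac-2a^2/\beta)I\succ0$.
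- By interlacing, its $(K+1)$st eigenvalue is at most $a\le\alpha$.
- Its leading $K$ eigenvalues are within $\varpi$ of $az_*$, and so lie in $[\beta,1]$.

By Lemma 1, $\bar P$ is the mean projector of a dual-banded collection whose size $M<2N$ depends only on $N$.

The same checks apply to $P(A_*)$. Let $V_*$ be its leading eigenspace. Adding the lower bounds of Lemma 2 for the two matrices gives
$$2\gamma\,d^2(V,V_*)\le\sqrt2\,\|A-A_*\|_F\,d(V,V_*),$$
so $d(V,V_*)=O(\varpi)$.

*The reduction.* Fix the algorithm's seed and any net point. One query to $P(A)$ can be answered with one query to $J$. Orthonormalize the $\mathbb R^n$-components of the $Kt$ queries and then of the $K$ output columns, adding arbitrary vectors when there are dependencies. Define the algorithm arbitrarily on inadmissible responses. This yields a strategy with $m$ queries.

Apply Lemma 8 and take a union bound over the net. Except with probability
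$$e^{O(t\log t)-\eta n^{3/2}}\le e^{-t},$$
the inequality $\operatorname{vol}R_m\ge(4z)^{-m}e^{-5\eta n}$ holds for every net point. In particular, it holds for the point selected by $J$.

The output $\hat U$ is orthogonal to $\{0\}\oplus F_m$. Also $\|\binom I{X_*}\|\le2$ and $(zI-J)^{-1}E=X_*+O(\varpi)$. Hence
$$\frac{(\operatorname{vol}R_m)^{1/K}}z\le\|\Pi_{F_m}(zI-J)^{-1}E\|_F\le2\,d(\hat U,V)+O(\varpi).$$

Our choices give
$$4z\le\frac{2\beta t}{(1-\beta)(1-\eta)}+O(1),\qquad\frac nK\le\frac{4t}3+O(1),\qquad1-\eta\ge e^{-4\eta/3}.$$
Outside the exceptional event, we conclude that
$$2\,d(\hat U,V)+O(t^{-2t})\ge z^{-1}(4z)^{-(t+1)}e^{-5\eta n/K}\ge\frac{e^{-8\eta t}\rho_t}{O(t^2)} .$$
For large $t$, this implies $d(\hat U,V)\ge e^{-9\eta t}\rho_t$.

The distribution of the instance does not depend on the seed. By Fubini's theorem, for some fixed instance this inequality holds with probability at least $1-e^{-t}$ over the seed. This proves (b).

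**The limit.** Part (a), with $\delta=1/3$ and $v\le1-\beta$, gives $e_t=O(\rho_{t-4})$. Part (b) gives $e_t\ge e^{-9\eta t}\rho_t$ for large $t$. Take $t$th roots, let $t\to\infty$, and then let $\eta\to0$. ∎
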